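# Learning Stable Overparameterized Models of Linear Systems with Dissipative and Random Filter Banks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adaptive observer of higher order than the plant has many exact parameter values, and some of them give an internally unstable model. We determine when the gradient law selects a stable one. The setting is a stable, strictly proper, multivariable linear plant with a rich periodic input and noise-free data.

For a given filter bank, the hidden modes produced by the gradient law, started from rest and taken over all plants the bank can represent, fill a dense subset of the numerical range of the filter matrix. Strictly dissipative banks therefore always learn a stable exact model, with no estimate of the plant order. The controllable canonical form of order three or more does not.

Our main result concerns a wide Gaussian network $F=-I+gW$. With independent entries, it is dissipative only up to $g=1/\sqrt2$, and this is the threshold for learning all representable plants stably. Yet every *fixed* plant is learned stably for all $g<1$, almost surely once the network is wide enough. With a small leakage, a stable model of any prescribed accuracy is reached in a time independent of the width and is kept thereafter. The same results, with explicit thresholds, hold when reciprocal connections are correlated.

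## 1 Introduction

Ghadieh and Broucke [1] ask how a plant model can be learned by computations available to the brain: continuous time filtering, covariances, and the gradient law. Their framework rests on an overparameterized model, formed by a bank of filters and a linear readout that is fed back into the bank. They estimate the plant order first, and adapt the readout only once the bank has exactly that order.

A neural circuit is much larger than the plant it models, and its connections are irregular. It is natural to leave the bank as it is and let the gradient law run. The transfer function is then still learned exactly, but the surplus states become *hidden modes*, which the data do not constrain. The model is useful as a simulator only if these modes are stable. This paper studies where learning puts them. It also addresses the question in [1, Remark 3] of which filter structure represents a massively parallel network on average.

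### 1.1 Literature Review

The filters are those of Kreisselmeier [3], and the overparameterized model is due to Kreisselmeier and Lozano [4]. For a SISO plant, its hidden modes are the roots of an arbitrary monic polynomial [1, 4]. The sequel [2] to [1] uses a redundancy detector to drive these roots to the origin, so that a minimal model can be read off. Lai and Bernstein [5] identify the limit of recursive least squares for overmodeled discrete time plants.

The closest deterministic results concern shift registers. Kumaresan [6] showed that the extraneous zeros of a minimum norm linear predictor lie inside the unit circle. Lee et al. [8] proved stability of the latent poles of discrete time input-output representations obtained with the pseudoinverse. The mechanism, which confines zeros to a numerical range, goes back to Fejér [7], and the inclusion half of our Theorem 3 is an instance of it.

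The same difficulty arises in reservoir computing with output feedback [9]. Kaplan, Padoan and Bizyaeva [13] study the dominant modes of trained linear reservoirs. Saqib and Padoan [14] point out that the modes left free by training decide stability, and that exact training can produce an unstable predictor. For random networks, mean field calculations describe the spectrum after training on autonomous targets such as fixed points and sinusoids [10, 11, 12].

The standard outlier theorems for low rank perturbations [15, 16] require the perturbation to be independent of the random matrix. A learned readout is a function of that matrix. We use the determinant reduction familiar from these works, together with strong convergence of Gaussian matrices [17, 18]. The numerical range of a Ginibre matrix exceeds its spectrum by a factor $\sqrt2$ [19], so Fejér's argument alone does not reach the stability boundary.

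### 1.2 Contributions

Section 4 treats an arbitrary bank. Theorem 3 shows that the closure of the set of learned hidden modes, over all representable stable plants, *equals* the numerical range of the filter matrix. Theorem 4 gives a necessary and sufficient condition for a uniform stability margin when only SISO plants are allowed.

Section 5 treats Gaussian networks. Corollary 5 gives the sharp gain threshold for learning all representable plants stably. Theorem 6, the main result, shows that for a fixed plant the limit of the gradient law creates no outlying eigenvalue other than the plant poles as the width grows. This holds up to the gain at which the untrained network loses stability. To our knowledge it is the first such guarantee for a random network trained on an input-driven plant. The proof rests on an operator that commutes with the limiting network and whose numerical range is no larger than the limiting spectral ellipse.

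Theorem 7 gives a learning time independent of the width for the gradient law with leakage. Section 6 contains examples, and Section 7 contains the proofs.

## 2 Preliminaries

Inner products are linear in their first argument. Real subspaces are complexified when needed. Parameter matrices carry the Frobenius norm.

The numerical range of an operator $A$ is
$$\operatorname{Num}(A)=\{\langle Ax,x\rangle:\|x\|=1\},$$
with $x$ complex. It is convex, so $\operatorname{Num}(I\otimes A)=\operatorname{Num}(A)$. For a real matrix $F$, the largest real part in $\operatorname{Num}(F)$ is
$$\omega(F)=\tfrac12\lambda_{\max}(F+F^\top).$$
We call $F$ *strictly dissipative* if $\omega(F)<0$.

A strictly proper $p\times m$ rational matrix can be written as $H=\alpha^{-1}\beta$, with $\alpha,\beta$ left coprime polynomial matrices and $\alpha$ row reduced [21, Ch. 6]. The row degrees $n_1,\dots,n_p$ of $\alpha$ are the observability indices, and their sum $n$ is the order. We use three standard properties:

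- The matrix $[\alpha,\,-\beta]$ has a polynomial right inverse.
- Row $i$ of $\beta$ has degree less than $n_i$.
- For a polynomial row $r$, we have $\deg(r\alpha)=\max_i(\deg r_i+n_i)$.

### 2.1 Gaussian Networks

Fix $\rho\in(-1,1)$ and real $c_1,c_2$ with $c_1^2+c_2^2=1$ and $2c_1c_2=\rho$. Let $X_N$ be an $N\times N$ matrix of independent centered real Gaussians of variance $1/N$, and put
$$W_N=c_1X_N+c_2X_N^\top .$$
Thus $\rho$ is the correlation between reciprocal connections, and $\rho=0$ gives independent entries. Let $G_N$ be uniform on the unit sphere and independent of $W_N$. The pair $(W_N,G_N)$ is controllable almost surely.

The limit of $W_N$ acts on the full Fock space $\mathcal F=\bigoplus_{k\ge0}(\mathbb C^2)^{\otimes k}$, whose vacuum vector is $e_0$. Choose real unit vectors $h,h'$ with $\langle h,h'\rangle=\rho$, and define
$$\ell x=h\otimes x,\qquad \ell'x=h'\otimes x,\qquad w=\ell+\ell'^{\,*}.$$
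Almost surely, for every noncommutative polynomial $P$,
$$\|P(W_N,W_N^\top)\|\to\|P(w,w^*)\|,\qquad G_N^\top P(W_N,W_N^\top)G_N\to\langle P(w,w^*)e_0,e_0\rangle . \tag{1}$$
Convergence of norms and normalized traces is Schultz's theorem [18], applied to the symmetric and antisymmetric parts of $X_N$. Concentration on the sphere then replaces the trace by the quadratic form. It also shows that the bilinear form between two independent copies of $G_N$ tends to zero.

We write
$$E=\{\zeta+\rho\bar\zeta:|\zeta|\le1\}$$
for the filled ellipse with real semiaxis $1+\rho$ and imaginary semiaxis $1-\rho$. The map $\zeta\mapsto 1/\zeta+\rho\zeta$ is a bijection from $\{0<|\zeta|<1\}$ onto $\mathbb C\setminus E$.

## 3 Problem Statement

Consider a plant with transfer matrix $H$, input $u(t)\in\mathbb R^m$, and output $y(t)\in\mathbb R^p$.

**Assumption 1.** The following hold throughout.

- **(A1)** $H$ is real rational and strictly proper, with poles in the open left half plane. The plant is a minimal realization of $H$.
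- **(A2)** $u$ is periodic and piecewise continuous. For each $i\le m$, infinitely many of its Fourier coefficients are nonzero multiples of the $i$th coordinate vector.
- **(A3)** $u$ and $y$ are measured without noise. ◁

For one input, a square wave satisfies (A2).

A *filter bank* is a controllable pair $(F,G)\in\mathbb R^{N\times N}\times\mathbb R^N$ with $F$ Hurwitz and $N\ge2$. A plant satisfying (A1) is *admissible* for the bank if $\max_i n_i\le N$. Set
$$q=p+m,\qquad \mathbf F=I_q\otimes F,\qquad \mathbf G=[\mathbf G_y,\ \mathbf G_u]=I_q\otimes G.$$
The observer and the gradient law are
$$\dot{\hat\xi}=\mathbf F\hat\xi+\mathbf G_yy+\mathbf G_uu, \tag{2}$$
$$\dot{\hat\Theta}=-\gamma\,\hat\xi\,(\hat\Theta^\top\hat\xi-y)^\top-\sigma\hat\Theta, \tag{3}$$
with gain $\gamma>0$ and leakage $\sigma\ge0$. A readout $\Theta\in\mathbb R^{qN\times p}$ defines the overparameterized model
$$\dot\xi=\bar F(\Theta)\xi+\mathbf G_uu,\qquad y_\circ=\Theta^\top\xi,\qquad \bar F(\Theta)=\mathbf F+\mathbf G_y\Theta^\top . \tag{4}$$
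We say that learning starts *from rest* if the plant state, $\hat\xi$ and $\hat\Theta$ are initially zero.

**Problem 1.** Determine for which filter banks the model learned by (2)–(3) has the transfer matrix $H$ and is internally stable. ◁

## 4 Overmodeled Plant

The transfer matrix from $u$ to $\hat\xi$ is
$$\Xi(s)=(sI-\mathbf F)^{-1}(\mathbf G_yH(s)+\mathbf G_u).$$
Define
$$\mathcal N=\{x\in\mathbb R^{qN}:x^\top\Xi\equiv0\},\qquad \mathcal C=\mathcal N^\perp,\qquad \mathcal P=\{\Theta:\Theta^\top\Xi=H\}.$$
We first record the multivariable form of results in [1, Section 4].

**Lemma 1.** *For an admissible plant, $\mathcal P\ne\emptyset$ and $\dim\mathcal C=n+mN$. For every $\Theta\in\mathcal P$, the model (4) has transfer matrix $H$ and controllable subspace $\mathcal C$. Each controllable mode is a pole of $H$ or an eigenvalue of $F$.* ◁

The remaining $pN-n$ eigenvalues of $\bar F(\Theta)$ are the *hidden modes*. They alone decide internal stability.

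### 4.1 Limit of the Gradient Law

Any two elements of $\mathcal P$ differ by a matrix with columns in $\mathcal N$, and adding such a matrix preserves $\mathcal P$. Hence exactly one element $\Theta_\star\in\mathcal P$ has its columns in $\mathcal C$. It is the element of least norm.

**Proposition 2.** *Suppose the plant is admissible.*

1. *If $\sigma=0$ and learning starts from rest, then $\hat\Theta(t)\to\Theta_\star$ exponentially.*
2. *If $\sigma(t)\ge0$ is continuous, tends to zero, and has infinite integral, then $\hat\Theta(t)\to\Theta_\star$ from every initial condition.* ◁

We therefore call (4) with $\Theta=\Theta_\star$ the *learned model*.

### 4.2 Location of the Hidden Modes

Let the columns of $U_\perp$ be an orthonormal basis of $\mathcal N$.

**Theorem 3.** *Fix a filter bank $(F,G)$.*

1. *For an admissible plant, the hidden modes of the learned model are the eigenvalues of $U_\perp^\top\mathbf FU_\perp$. For every input, its state satisfies*
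$$\operatorname{dist}(\xi(t),\mathcal C)\le e^{\omega(F)t}\operatorname{dist}(\xi(0),\mathcal C).$$
2. *The closure of the set of these modes, over all admissible plants, is $\operatorname{Num}(F)$. Plants with $p=m=4$ suffice. Over plants with $p=m=2$, the supremum of their real parts is already $\omega(F)$.*
3. *If $F+F^\top\preceq-cGG^\top$ for some $c>0$, then the learned model is internally stable for every admissible plant.* ◁

Thus every learned model is stable if $\omega(F)<0$, and some learned model is unstable if $\omega(F)>0$. Part 3 also covers orthonormal banks, such as Laguerre filters, for which $\omega(F)=0$.

For SISO plants, dissipativity is needed only on a cone. Put $f(s)=\det(sI-F)$ and identify $v\in\mathbb R^N$ with the polynomial
$$v(s)=f(s)\,v^\top(sI-F)^{-1}G. \tag{5}$$
By controllability, this is a bijection onto the polynomials of degree less than $N$. The coefficient of $s^{N-1}$ is $v^\top G$.

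**Theorem 4.** *Fix a filter bank and $\mu>0$. The following are equivalent.*

1. *For every admissible SISO plant, the hidden modes of the learned model have real part at most $-\mu$.*
2. *$v^\top Fv\le-\mu\|v\|^2$ whenever $v^\top G=0$ or $v(s)$ is Hurwitz.* ◁

**Remark 1.** These conditions depend on the coordinates of the bank, because the gradient law does. Any bank can be repaired by a matrix adaptation gain. Let $FP+PF^\top=-GG^\top$, and replace $\gamma$ in (3) by $\gamma(I_q\otimes P^{-1})$. The result is the scalar-gain law in the filter coordinates obtained by applying $P^{-1/2}$, and Theorem 3(3) holds in those coordinates. ◁

## 5 Random Networks

We now take the Gaussian bank
$$F_N=-I+gW_N,\qquad G=G_N,\qquad 0<g<\frac1{1+\rho}. \tag{6}$$
The restriction on $g$ says exactly that the limiting spectral ellipse $\mathcal E=-1+gE$ lies in the open left half plane. Almost surely, $F_N$ is Hurwitz for all large $N$; see (10) below.

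**Corollary 5.** *Consider (6), and let $g_0=1/\sqrt{2(1+\rho)}$. Almost surely, for all large $N$:*

1. *If $g<g_0$, the learned model is stable for every admissible plant.*
2. *If $g>g_0$, some stable SISO plant of order $N-1$ has an unstable learned model.* ◁

### 5.1 Stability beyond Dissipativity

Since $g_0<1/(1+\rho)$, there is a range of gains in which the network is stable but some plants are learned unstably. The offending plants in Corollary 5 depend on the network. No fixed plant behaves this way.

**Theorem 6.** *Consider (6). With probability one, the following holds for every plant satisfying (A1) and every $\varepsilon>0$. For all sufficiently large $N$, each eigenvalue of $\bar F(\Theta_\star)$ is a pole of $H$ or lies within $\varepsilon$ of $\mathcal E$. In particular, for all sufficiently large $N$, the learned model is internally stable and has transfer matrix exactly $H$.* ◁

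The required width depends on the plant and on the sample. The plant poles may lie inside or outside $\mathcal E$.

### 5.2 Learning Time and a Canonical Structure

Theorem 6 concerns the limit $t\to\infty$ at fixed width, and Proposition 2 gives no rate that is uniform in $N$. For an approximate model, the learning time need not grow with the width.

The next result also covers a *shared network*, as used in reservoir computing. There, (2)–(4) are taken with $\mathbf F=F_N$ and with $q$ independent copies of $G_N$ as the columns of $\mathbf G$.

**Theorem 7.** *Consider the bank (6) or the corresponding shared network, with learning started from rest. Fix a plant and an input satisfying Assumption 1, a gain $\gamma>0$, and $\varepsilon>0$. There is $\sigma_0>0$ such that, for each constant $\sigma\in(0,\sigma_0]$, there is a deterministic time $T$, independent of $N$, with the following property. Almost surely, for all large $N$ and simultaneously for all $t\ge T$, the matrix $\bar F(\hat\Theta(t))$ is Hurwitz and*
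$$\sup_{\operatorname{Re}s\ge0}\big\|\hat\Theta(t)^\top\big(sI-\bar F(\hat\Theta(t))\big)^{-1}\mathbf G_u-H(s)\big\|\le\varepsilon .$$ ◁

The proof shows that, in suitable orthonormal coordinates, the response of the network to each scalar signal $v$ converges to that of the ladder
$$\dot\xi_0=-\xi_0+g\rho\,\xi_1+v,\qquad \dot\xi_k=-\xi_k+g\,\xi_{k-1}+g\rho\,\xi_{k+1}\quad(k\ge1). \tag{7}$$
For Gaussian networks, this is a canonical structure of the kind sought in [1, Remark 3]. The reduction is the nonsymmetric counterpart of Trotter's tridiagonalization [20]. What matters for learning is that (7) is strictly dissipative throughout the range (6).

## 6 Examples

### 6.1 Controllable Canonical Form

In the canonical form used in [1], the entries of $v$ are the coefficients of $v(s)$. For $N\ge3$, the vector $v=(1,1,0,\dots,0)$ satisfies $v^\top G=0$ and $v^\top Fv=1$, whatever $f$ is. By formula (8) below, some stable SISO plant is then learned unstably.

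For instance, take
$$f(s)=(s+5)^3,\qquad H(s)=\frac{20(s+1)}{s^2+s+1}.$$
The exact readout with hidden mode $\lambda$ is
$$\Theta=(125+\lambda,\ 74+\lambda,\ 14+\lambda,\ -20\lambda,\ 20-20\lambda,\ 20).$$
Its norm is least at $\lambda=187/803>0$. The prediction error tends to zero exponentially, while the model converges to an unstable one. This does not contradict [1], where adaptation is performed only with $N=n$.

### 6.2 The Two Limits Differ

One cannot obtain Theorem 6 by identifying $\Theta_\star$ with the least norm readout of the ladder. Take $\rho=0$ and $H(s)=g/(s+1)$. The ladder reproduces $H$ using the single weight $g$ on its first input state.

For the finite network, put $R=[W_N,\,-I]$ and $M=RR^\top=W_NW_N^\top+I$. The calculation in Section 7.6 gives $R\,\Xi=-G_NH/g$ and $\mathcal C=\{\xi:R\xi\in\operatorname{span}G_N\}$. Hence
$$\Theta_\star=-\frac{gR^\top M^{-1}G_N}{G_N^\top M^{-1}G_N},\qquad \|\Theta_\star\|^2=\frac{g^2}{G_N^\top M^{-1}G_N}\to\frac{1+\sqrt5}{2}\,g^2,$$
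by the Marchenko–Pastur law. Exact matching thus imposes constraints that the ladder does not see.

## 7 Proofs

### 7.1 Proof of Lemma 1

Apply (5) to each channel, so that $x\in\mathbb R^{qN}$ becomes a polynomial row $x(s)=[x_y(s),x_u(s)]$ of degree less than $N$. Then
$$x^\top\Xi=(x_yH+x_u)/f .$$
Thus $x\in\mathcal N$ if and only if $x(s)=r(s)[\alpha,-\beta]$ for a rational row $r$. Multiplying by a polynomial right inverse shows that $r$ is polynomial. Row reducedness gives
$$\mathcal N=\{r[\alpha,-\beta]:\deg r_i<N-n_i\}.$$
So $\dim\mathcal N=pN-n$ and $\dim\mathcal C=n+mN$.

Let $\alpha_h$ be the matrix of leading row coefficients of $\alpha$, and put $\delta=\alpha_h^{-1}\operatorname{diag}(s^{N-n_i})$. The rows of $[fI-\delta\alpha,\ \delta\beta]$ have degree less than $N$. They define the columns of an element of $\mathcal P$.

For $\Theta\in\mathcal P$, the definition of $\Xi$ gives $(sI-\bar F(\Theta))\Xi=\mathbf G_u$. Hence $\Xi$ is the input-to-state transfer matrix of (4). It follows that the controllable subspace is $\mathcal C$ and the transfer matrix is $\Theta^\top\Xi=H$. The controllable subsystem, with its state as output, is a minimal realization of $\Xi$. Its eigenvalues are therefore poles of $\Xi$. ∎

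### 7.2 Proof of Proposition 2

Let $\xi_{ss}$ and $y_{ss}$ be the periodic steady states. If $u$ has Fourier coefficients $u_k$ at frequencies $k\omega_0$, then $\xi_{ss}$ has coefficients $\Xi(jk\omega_0)u_k$. So $\xi_{ss}(t)\in\mathcal C$ and $y_{ss}=\Theta_\star^\top\xi_{ss}$.

If $x^\top\xi_{ss}\equiv0$, then by (A2) each entry of the rational row $x^\top\Xi$ has infinitely many zeros. Hence $x\in\mathcal N$. The periodic signal $\xi_{ss}$ therefore spans $\mathcal C$ and is persistently exciting on it. By [22, Theorem 2.5.1], the equation $\dot\vartheta=-\gamma\xi_{ss}\xi_{ss}^\top\vartheta$ is exponentially stable on $\mathcal C$.

Put $\tilde\Theta=\hat\Theta-\Theta_\star$. Since $\Theta_\star^\top\hat\xi-y$ decays exponentially,
$$\tfrac{d}{dt}\|\tilde\Theta\|\le-\sigma\big(\|\tilde\Theta\|-\|\Theta_\star\|\big)+Ce^{-ct}$$
for some $C,c>0$. So $\tilde\Theta$ is bounded, and we may write
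$$\dot{\tilde\Theta}=-\gamma\xi_{ss}\xi_{ss}^\top\tilde\Theta-\sigma\hat\Theta+d(t)$$
with $d$ exponentially decaying.

The component of $\tilde\Theta$ in $\mathcal C$ obeys an exponentially stable equation with a vanishing input. It tends to zero, and does so exponentially if $\sigma=0$.

In case 1, $\hat\xi(t)\in\mathcal C$ for all $t$, so the component in $\mathcal N$ stays zero. In case 2, that component satisfies $\dot Z=-\sigma Z+U_\perp^\top d$. It tends to zero because $\int\sigma=\infty$ and $d$ is integrable. ∎

### 7.3 Proof of Theorem 3

*Part 1.* Write $\bar F=\bar F(\Theta_\star)$. The subspace $\mathcal C$ is $\bar F$-invariant and contains the range of $\mathbf G_u$. So $\eta=U_\perp^\top\xi$ obeys $\dot\eta=U_\perp^\top\bar FU_\perp\eta$. Since $\Theta_\star^\top U_\perp=0$, this matrix equals $U_\perp^\top\mathbf FU_\perp$. Differentiating $\|\eta\|^2$ gives the estimate.

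*Part 2.* By part 1, all hidden modes lie in $\operatorname{Num}(\mathbf F)=\operatorname{Num}(F)$.

For the converse, let $a(s)=(s+1)^{N-1}$, and let $V(s)$ be a $d\times d$ real polynomial matrix of degree less than $N$ whose rows are linearly independent over $\mathbb R$. Consider the plant with
$$\alpha=\begin{bmatrix}aI_d&kV\\0&(s+1)aI_d\end{bmatrix},\qquad \beta=I_{2d}.$$
These matrices are left coprime, and $\det\alpha$ is Hurwitz. The matrix $\alpha$ is row reduced, with $d$ rows of degree $N-1$ and $d$ rows of degree $N$. So the plant is admissible, and $\mathcal N$ is spanned by the rows of $[aI_d,\ kV,\ -I_d,\ 0]$. As $k\to\infty$, this subspace converges to the span of the rows of $[0,\ V,\ 0,\ 0]$.

For $d=1$, take $V=v$ to be a real unit vector. The hidden mode converges to $v^\top Fv$, whose maximum is $\omega(F)$.

For $d=2$, let $v=v_1+jv_2$ be a complex unit vector, and take
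$$V=\begin{bmatrix}v_1&v_2\\-v_2&v_1\end{bmatrix}.$$
The two limiting rows are orthonormal. With $\lambda=v^*Fv$, the compression of $\mathbf F$ to their span is
$$\begin{bmatrix}\operatorname{Re}\lambda&-\operatorname{Im}\lambda\\ \operatorname{Im}\lambda&\operatorname{Re}\lambda\end{bmatrix}.$$
The hidden modes thus converge to $\lambda$ and $\bar\lambda$, and $\lambda$ is an arbitrary point of $\operatorname{Num}(F)$.

*Part 3.* A hidden mode $\lambda$ has a unit vector $x\in\mathcal N$ with
$$\mathbf F^\top x+\Theta_\star\mathbf G_y^\top x=\lambda x .$$
Multiply by $x^*$ and use $x^*\Theta_\star=0$ to obtain $2\operatorname{Re}\lambda\le-c\|\mathbf G^\top x\|^2$. If $\operatorname{Re}\lambda\ge0$, then $\mathbf G_y^\top x=0$. So $\lambda$ is an eigenvalue of the Hurwitz matrix $\mathbf F$, a contradiction. The controllable modes are stable by Lemma 1. ∎

### 7.4 Proof of Theorem 4

*Necessity.* Consider a plant $k\beta/\alpha$, where $k\ne0$, the polynomials are coprime, and $\alpha$ is Hurwitz of degree $N-1>\deg\beta$. Regard $\alpha$ and $\beta$ as vectors by (5). By Theorem 3(1), the single hidden mode is
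$$\lambda=\frac{\alpha^\top F\alpha+k^2\beta^\top F\beta}{\|\alpha\|^2+k^2\|\beta\|^2}. \tag{8}$$
Taking $\beta=1$ and $k\to0$ gives the required inequality for every Hurwitz polynomial of degree $N-1$. For nonzero $\beta$ of lower degree, choose a coprime $\alpha$ and let $k\to\infty$.

*Sufficiency.* If $n=N$, there are no hidden modes. Fix $n<N$. For a monic Hurwitz $\alpha$ of degree $n$ and any $\beta$ of lower degree, coprime or not, let $A(\alpha,\beta)$ be the compression of $\mathbf F^\top$ to
$$\{r[\alpha,-\beta]:\deg r<N-n\}.$$
For coprime pairs, its eigenvalues are the hidden modes.

Under (5), $F^\top$ acts as multiplication by $s$ modulo $f$. So $A$ sends $r$ to $sr$ whenever $\deg r<N-n-1$. In the coordinate $r$, the map $A$ is therefore multiplication by $s$ modulo its characteristic polynomial $\delta$. A root $\lambda$ of $\delta$ has the eigenvector $r=\delta/(s-\lambda)$.

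Taking real parts in the Rayleigh quotient gives
$$\operatorname{Re}\lambda\sum_v\|v\|^2=\sum_vv^\top Fv,$$
where $v$ runs over the coefficientwise real and imaginary parts of $r\alpha$ and $r\beta$. All but $\operatorname{Re}(r\alpha)$ have degree less than $N-1$.

Suppose $\delta$ is Hurwitz. Then $\operatorname{Re}(r\alpha)$ is Hurwitz too. This is immediate for real $\lambda$. Otherwise $r=(s-\bar\lambda)r'$ with $r'$ real and Hurwitz, and $\operatorname{Re}r=(s-\operatorname{Re}\lambda)r'$. Condition 2 now gives $\operatorname{Re}\lambda\le-\mu$.

We have shown that the spectral abscissa of $A(\alpha,\beta)$ never lies in $(-\mu,0)$. It is continuous on the connected set of pairs $(\alpha,\beta)$, so it remains to find one pair for which it is negative. If $n=0$, then $\delta=f$. If $n\ge1$, take a constant $\beta=k\to\infty$. The subspace converges to a subspace of $\{0\}\times G^\perp$, on which condition 2 applies. ∎

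### 7.5 Proof of Corollary 5

The symmetric part of $W_N$ is a scaled GOE matrix. By convergence of its norm and the semicircle law, its two largest eigenvalues tend almost surely to $\sqrt{2(1+\rho)}$.

If $g<g_0$, then $\omega(F_N)<0$ for large $N$, and Theorem 3 applies.

If $g>g_0$, the form $v^\top F_Nv$ is positive definite on a plane for large $N$. That plane contains a nonzero $\beta$ orthogonal to $G_N$. Choose a Hurwitz $\alpha$ of degree $N-1$ coprime to $\beta(s)$. Then (8) is positive for large $k$. ∎

### 7.6 Proof of Theorem 6

Fix a sample for which (1) holds and every pair $(W_N,G_N)$ is controllable. This event does not depend on the plant. We use the variable $z=(s+1)/g$, and let operators act componentwise on direct sums.

*Step 1: Resolvent bound.* For $z\notin E$, write $z=1/\zeta+\rho\zeta$ with $0<|\zeta|<1$. Since $\ell'^{\,*}\ell=\rho I$,
$$\zeta(z-w)=(I-\zeta\ell'^{\,*})(I-\zeta\ell). \tag{9}$$
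Both factors are invertible, so $z-w$ is invertible.

Apply (1) to the polynomial $C-(z-W)^*(z-W)$ with $C$ large. It shows that the least singular value of $z-W_N$ has a positive limit. That singular value is 1-Lipschitz in $z$. Hence, for every compact $Z\subset\mathbb C\setminus E$,
$$\limsup_{N\to\infty}\ \sup_{z\in Z}\|(z-W_N)^{-1}\|<\infty . \tag{10}$$
Since $\|W_N\|$ is bounded, the eigenvalues of $F_N$ eventually lie in any given neighborhood of $\mathcal E$. By Lemma 1, only the hidden modes remain to be treated. If $n=0$, they are eigenvalues of $F_N$, so assume $n\ge1$.

*Step 2: The controllable subspace.* Write
$$R(z)=[\alpha,-\beta](gz-1)=\sum_kR_kz^k,\qquad R(W)=\sum_kR_k\otimes W^k .$$
Evaluating a polynomial right inverse at $W_N$ gives a right inverse of $R(W_N)$ that is bounded uniformly in $N$. Therefore the matrices
$$M_N=R(W_N)R(W_N)^\top$$
have spectra in a fixed compact subinterval of $(0,\infty)$. The same holds for $M=R(w)R(w)^*$.

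Let $V_N$ be the $pN\times n$ block diagonal matrix with blocks $[G_N,W_NG_N,\dots,W_N^{n_i-1}G_N]$. Its range $\mathcal V_N$ has dimension $n$. We claim that
$$\mathcal C=\{\xi:R(W_N)\xi\in\mathcal V_N\},\qquad \mathcal N=R(W_N)^\top\mathcal V_N^\perp . \tag{11}$$

Dropping the subscript $N$, we have
$$\Xi=g^{-1}\begin{bmatrix}H\\I\end{bmatrix}\otimes(z-W)^{-1}G,\qquad W^k(z-W)^{-1}G=z^k(z-W)^{-1}G-\sum_{l<k}z^{k-1-l}W^lG .$$
In $R(W)\Xi$, the resolvent terms cancel because $\alpha H=\beta$. The other terms lie in $\mathcal V_N$ because row $i$ of $R$ has degree $n_i$. So $\mathcal C$ is contained in the preimage of $\mathcal V_N$.

Since $R(W)$ is onto, that preimage has dimension $mN+n=\dim\mathcal C$. This proves the first identity in (11). The second follows by taking orthogonal complements.

*Step 3: Reduction to a matrix of fixed size.* Suppose $-1+gz$ is a hidden mode and $z$ is not an eigenvalue of $W_N$. By Theorem 3(1), $\bar z$ is an eigenvalue of the compression of $W_N^\top$ to $\mathcal N$. By (11), there is a nonzero $r\in\mathcal V_N^\perp$ with
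$$(\bar z-W_N^\top)R(W_N)^\top r\in\mathcal C .$$
The matrix $W_N^\top$ commutes with the blocks of $R(W_N)^\top$. So, again by (11),
$$M_N(\bar z-W_N^\top)r=V_Nc$$
for some $c\ne0$. Solving for $r$ and using $V_N^\top r=0$ shows that $\Delta_N(z)^*c=0$, where
$$\Delta_N(z)=V_N^\top M_N^{-1}(z-W_N)^{-1}V_N\in\mathbb C^{n\times n}.$$

Let $V:\mathbb C^n\to\mathcal F^p$ be defined like $V_N$, with $(w,e_0)$ in place of $(W_N,G_N)$. Put
$$\Delta(z)=V^*M^{-1}(z-w)^{-1}V .$$
We claim that $\Delta_N\to\Delta$ uniformly on compact subsets of $\mathbb C\setminus E$.

Fix $z$, and write $(z-W_N)^{-1}=B_N^{-1}(z-W_N)^*$ with $B_N=(z-W_N)^*(z-W_N)$. For large $N$, the spectra of $B_N$, $M_N$ and their Fock space counterparts lie in one compact subinterval of $(0,\infty)$. Approximate $1/x$ there uniformly by polynomials. The entries of $\Delta_N(z)$ are then approximated, uniformly in $N$, by expressions covered by (1). This gives pointwise convergence. The bound (10) gives equicontinuity, and the claim follows.

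*Step 4: A commuting operator.* Let $Sx=x\otimes h$ be the *right* creation operator on $\mathcal F$, and define
$$Y=S+\rho S^* .$$
Since $S$ is an isometry, $\operatorname{Num}(Y)\subset E$.

Let $P_0$ be the projection onto $e_0$. Checking on elementary tensors gives the commutators
$$[\ell,S]=0,\qquad[\ell'^{\,*},S^*]=0,\qquad[\ell'^{\,*},S]=\rho P_0,\qquad[\ell,S^*]=-P_0 .$$
Consequently $[w,Y]=\rho P_0-\rho P_0=0$.

Let $\mathcal K$ be the closed span of the orthonormal vectors $e_k=h^{\otimes k}$, $k\ge0$. With $e_{-1}=0$,
$$we_k=e_{k+1}+\rho e_{k-1}=Ye_k . \tag{12}$$
So $w=Y$ on $\mathcal K$. It also follows that $V$ is injective with range in $\mathcal K^p$. Finally, $\mathcal K$ is invariant under $\ell$ and $\ell'^{\,*}$. By (9), it is invariant under $(z-w)^{-1}$ for $z\notin E$.

*Step 5: The limit is nonsingular.* Suppose $z\notin E$ and $\Delta(z)c=0$ with $c\ne0$. Put
$$v=(z-w)^{-1}Vc\in\mathcal K^p,\qquad x=R(w)^*M^{-1}v .$$
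Then $R(w)x=v\ne0$, so $x\ne0$. By Step 4,
$$Vc=(z-w)v=(z-Y)v=R(w)(z-Y)x .$$
Therefore
$$0=\langle c,\Delta(z)c\rangle=\langle Vc,M^{-1}v\rangle=\langle(z-Y)x,x\rangle .$$
This places $z$ in $\operatorname{Num}(Y)\subset E$, a contradiction.

*Step 6: Conclusion.* Every hidden mode $-1+gz$ satisfies $|z|\le C:=\sup_N\|W_N\|$. Consider the compact set
$$Z=\{z:|z|\le C,\ \operatorname{dist}(z,E)\ge\varepsilon/g\}.$$
For all large $N$, the matrix $z-W_N$ is invertible throughout $Z$ by (10), and $\Delta_N(z)$ is invertible throughout $Z$ by Steps 3 and 5. By Step 3, no point of $Z$ gives a hidden mode. ∎

### 7.7 Proof of Theorem 7

Let $J$ be the operator (12) on the real Hilbert space with basis $e_0,e_1,\dots$. Then $\operatorname{Num}(J)\subset E$. The ladder (7), with $q$ channels, is
$$\mathbf F_\infty=I_q\otimes(-I+gJ),\qquad \mathbf G_\infty=I_q\otimes e_0 .$$
In Steps 1 and 2, the symbols $\Xi$, $\mathcal N$, $\mathcal C$, $\mathbf G_y$ and $\mathbf G_u$ refer to this ladder.

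*Step 1: The ladder has an exact readout with an invertible feedback loop.* For $(s+1)/g=1/\zeta+\rho\zeta$ with $|\zeta|<1$, direct substitution gives
$$(s+1-gJ)^{-1}e_0=g^{-1}(\zeta,\zeta^2,\dots).$$
Thus, as $x$ ranges over finitely supported vectors, $x^\top(sI-\mathbf F_\infty)^{-1}\mathbf G_\infty$ ranges over all polynomial rows in $\zeta$ that vanish at zero.

As a function of $\zeta$, the matrix $H$ is rational and vanishes at zero. Write $H=b(\zeta)/a(\zeta)$, where $a$ is the least common denominator, normalized by $a(0)=1$. Then $b(0)=0$, and $a(\zeta)\ne0$ whenever $\operatorname{Re}s\ge0$.

The rows of $[(1-a)I,\ b]$ define an exact readout. Projecting its columns onto $\mathcal C$ gives an exact readout $\Theta_\infty$ with columns in $\mathcal C$. Define
$$L(s)=[L_y(s),L_u(s)]=\Theta_\infty^\top(sI-\mathbf F_\infty)^{-1}\mathbf G_\infty ,$$
so that $(I-L_y)H=L_u$.

We claim that $I-L_y(s)$ is invertible for $\operatorname{Re}s\ge0$. Suppose $L_y(s)\eta=\eta$, and put $x=(sI-\mathbf F_\infty)^{-1}\mathbf G_y\eta$. Then $\bar Fx=sx$, where $\bar F=\mathbf F_\infty+\mathbf G_y\Theta_\infty^\top$.

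The subspace $\mathcal C$ is $\bar F$-invariant, because $\bar F\,\Xi(s')=s'\Xi(s')-\mathbf G_u$ and $\mathbf G_u=\lim_{s'\to\infty}s'\Xi(s')$. Hence the component $x_\perp$ of $x$ in $\mathcal N$ satisfies
$$s\|x_\perp\|^2=\langle\bar Fx_\perp,x_\perp\rangle=\langle\mathbf F_\infty x_\perp,x_\perp\rangle .$$
Since $s\notin\mathcal E$, this forces $x_\perp=0$.

The rows of $\zeta[aI,\,-b]$ define elements of $\mathcal N$. Pairing them with $x\in\mathcal C$ gives $\zeta a(\zeta)\eta=0$, so $\eta=0$. This proves the claim. As $L_y$ vanishes at infinity, $(I-L_y)^{-1}$ is bounded on the closed right half plane.

*Step 2: Learning on the ladder.* For constant $\sigma>0$ and bounded signals, solutions of (3) are bounded. Suppose two bounded signal pairs $(\hat\xi,y)$ differ by at most $d(t)$. Subtracting the two equations shows that the difference $D$ of the corresponding solutions satisfies
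$$\tfrac d{dt}\|D\|\le-\sigma\|D\|+C_\sigma d(t), \tag{13}$$
where $C_\sigma$ depends only on $\gamma$ and on bounds for the signals and solutions.

The periodic steady state $\xi_{ss}$ of the ladder lies in $\mathcal C$, and $y_{ss}=\Theta_\infty^\top\xi_{ss}$. Its closed span is all of $\mathcal C$. Indeed, if $x^\top\xi_{ss}\equiv0$, then by (A2) each entry of $x^\top\Xi$ has zeros accumulating at infinity. These entries are analytic at infinity, so they vanish identically.

Driven by $(\xi_{ss},y_{ss})$, the law (3) is a contraction and has a unique periodic solution $\Theta_\sigma(t)$. Its columns lie in $\mathcal C$. With $\tilde\Theta_\sigma=\Theta_\sigma-\Theta_\infty$ and $e=\tilde\Theta_\sigma^\top\xi_{ss}$,
$$\tfrac d{dt}\|\tilde\Theta_\sigma\|^2\le-2\gamma\|e\|^2-\sigma\|\tilde\Theta_\sigma\|^2+\sigma\|\Theta_\infty\|^2 .$$
Let $T_0$ be the period. Periodicity gives $\|\tilde\Theta_\sigma\|\le\|\Theta_\infty\|$ and $\int_0^{T_0}\|e\|^2=O(\sigma)$ as $\sigma\to0$. By (3), the variation of $\tilde\Theta_\sigma$ over a period is $O(\sqrt\sigma)$. Therefore
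$$\sup_t\int_0^{T_0}\|\tilde\Theta_\sigma(t)^\top\xi_{ss}(t')\|^2\,dt'=O(\sigma).$$

It follows that any weak limit of $\tilde\Theta_{\sigma_k}(t_k)$, with $\sigma_k\to0$, has columns that lie in $\mathcal C$ and are orthogonal to $\mathcal C$. Every such limit is therefore zero. The family $(sI-\mathbf F_\infty)^{-1}\mathbf G_\infty$, $\operatorname{Re}s\ge0$, is relatively compact in norm. Hence
$$\lim_{\sigma\to0}\ \sup_{t,\ \operatorname{Re}s\ge0}\big\|\Theta_\sigma(t)^\top(sI-\mathbf F_\infty)^{-1}\mathbf G_\infty-L(s)\big\|=0. \tag{14}$$
By (13), the solution $\hat\Theta_\infty(t)$ obtained by learning on the ladder from rest satisfies
$$\hat\Theta_\infty(t)-\Theta_\sigma(t)\to0\qquad(t\to\infty). \tag{15}$$

*Step 3: The finite network follows the ladder.* In either architecture, write $\mathbf F_N=-I+g\mathbf W_N$, and put $\mathbf J=I_q\otimes J$. By Section 2.1, inner products between columns of the matrices $\mathbf W_N^k\mathbf G_N$ converge almost surely to those between columns of $\mathbf J^k\mathbf G_\infty$. The latter columns are linearly independent.

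Apply Gram–Schmidt to both families in the same order, match the resulting vectors, and extend isometrically. This gives isometric embeddings $\iota_N$ of the network state spaces into the ladder state space such that
$$\iota_N\varphi(\mathbf W_N)\mathbf G_N\to\varphi(\mathbf J)\mathbf G_\infty \tag{16}$$
for every polynomial $\varphi$.

Choose a filled ellipse $E'$ that contains $E$ in its interior and satisfies $\operatorname{Re}(gz-1)\le-\mu<0$ on $E'$. By (10) and Cauchy's formula, for large $N$ and every $\varphi$ holomorphic near $E'$,
$$\|\varphi(\mathbf W_N)\|\le C\max_{E'}|\varphi| .$$
The same bound holds for $\mathbf J$. By Runge's theorem, (16) extends to all such $\varphi$, uniformly over families that are relatively compact in $C(E')$.

Taking $\varphi(z)=(s+1-gz)^{-1}$ gives
$$\sup_{\operatorname{Re}s\ge0}\big\|\iota_N(sI-\mathbf F_N)^{-1}\mathbf G_N-(sI-\mathbf F_\infty)^{-1}\mathbf G_\infty\big\|\to0. \tag{17}$$
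Taking $\varphi(z)=e^{(gz-1)t}$, which is bounded by $e^{-\mu t}$, shows that the impulse responses converge in $L^1$. Hence $\iota_N\hat\xi_N\to\hat\xi_\infty$ uniformly on $t\ge0$.

The matrix $\iota_N\hat\Theta_N$ solves (3) with regressor $\iota_N\hat\xi_N$. By (13), for fixed $\sigma>0$,
$$\sup_{t\ge0}\|\iota_N\hat\Theta_N(t)-\hat\Theta_\infty(t)\|\to0. \tag{18}$$

*Step 4: Conclusion.* Put
$$L_N(t,s)=[L_{N,y},L_{N,u}]=\hat\Theta_N(t)^\top(sI-\mathbf F_N)^{-1}\mathbf G_N .$$
Given $\varepsilon'>0$, choose $\sigma_0$ by (14). For $\sigma\le\sigma_0$, choose $T$ by (15). Both choices involve only the ladder. By (17) and (18), for all large $N$,
$$\sup_{t\ge T,\ \operatorname{Re}s\ge0}\|L_N(t,s)-L(s)\|\le\varepsilon' .$$
If $\varepsilon'$ is small, Step 1 shows that $I-L_{N,y}$ is invertible on the closed right half plane. The identity
$$\det\big(sI-\bar F(\hat\Theta_N(t))\big)=\det(sI-\mathbf F_N)\det\big(I-L_{N,y}(t,s)\big)$$
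then shows that $\bar F(\hat\Theta_N(t))$ is Hurwitz. The model has transfer matrix $(I-L_{N,y})^{-1}L_{N,u}$. For small $\varepsilon'$, this is uniformly within $\varepsilon$ of $(I-L_y)^{-1}L_u=H$. ∎

## 8 Conclusion

A stable exact model of a stable linear plant can be learned without identifying its order. For a designed bank, the worst case over all plants is governed exactly by the numerical range of the filter matrix. For a wide Gaussian network and a fixed plant, it is enough that the limiting spectrum of the untrained network lie in the open left half plane.

Two questions about random networks remain open here. Theorem 6 treats a fixed plant and Corollary 5 treats order $N-1$, so we do not know at what order unstable models first appear when $g>g_0$. Also, without leakage we control only the limit of learning, and not the intermediate times. Measurement noise and nonlinear plants are not covered.
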